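# Adaptive discrete gradients: a deterministic derivative free method of quasi-polynomial complexity for piecewise convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic method is developed for minimizing a Lipschitz function on $\mathbb R^n$ which is a continuous selection of $m$ arbitrary convex or concave functions. The method uses exact values of the objective and upper bounds on $m$ and on the Lipschitz constant. It has no access to the individual pieces. It is proved to find an approximate Goldstein stationary point after a number of evaluations which is $n^{O(\log 2m)}$ times a polynomial in the Lipschitz constant, the initial optimality gap and the reciprocal tolerances. The bound is polynomial for each fixed $m$, whereas general Lipschitz functions are known to require a number of evaluations exponential in $n$. Adding a sum of continuous selections of functions with Lipschitz gradients multiplies the bound by a polynomial in $n$ and the number of added pieces. In particular, polynomial bounds follow for max-min functions with such pieces and for the sum-of-squares clustering function. A lower bound linear in $m$ is given for $m\le e^{n/8}$.

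**Keywords:** derivative-free optimization, nonsmooth optimization, discrete gradients, continuous selections, oracle complexity.

**Mathematical Subject Classification:** 90C56, 90C60, 49J52.

## 1 Introduction

This paper is concerned with the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz, need not be Clarke regular, and is known only through its values.

Bagirov, Karasözen and Sezer [1] proposed to solve (1) by a bundle method of Wolfe's type [2] in which subgradients are replaced by finite-difference vectors called discrete gradients. They were motivated by non-regular functions, such as max-min and clustering functions. Their convergence theorem assumes that discrete gradients approximate subgradients uniformly near a point. This assumption already fails for $|x_1+x_2|$ (see Section 5). The question behind their work therefore remains: can a deterministic method obtain from function values, at a moderate cost, the information that a bundle method needs?

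Asymptotic convergence is known for direct search with dense sets of directions [3] and for derivative-free gradient sampling [4]. Cost is usually measured by the number of oracle calls needed to find an approximate stationary point in the sense of Goldstein [5]. Randomized methods achieve polynomial bounds with subgradients [6] and with function values [7, 8]. For deterministic methods, Kornowski [9] and Ding and Yuan [10] proved that general Lipschitz functions require a number of calls exponential in $n$, even if subgradients are supplied.

The deterministic results that avoid this obstacle use convexity or a stronger oracle. A convex function can be minimized with polynomially many values [11, 12]; see [13] for a nearly matching lower bound. Kong and Lewis [14] obtained a polynomial bound for differences of convex functions, using directional subgradients. The derivative-free methods of [15, 16] for finite maxima and for compositions with continuous selections use information about the individual pieces. We are not aware of an earlier deterministic bound subexponential in $n$ for the minimum of two arbitrary Lipschitz convex functions, when only that minimum can be evaluated.

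We prove such a bound for every Lipschitz continuous selection of $m$ convex or concave functions. Let $L$ be a Lipschitz constant, let $\Delta\ge f(x^0)-\inf f$ and let $\varepsilon\le L$. Given $m$, $L$ and exact values of $f$, the method finds a $(\delta,\varepsilon)$-stationary point after

$$n^{O(\log 2m)}\Big(\frac L\varepsilon\Big)^5\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)$$

evaluations. The pieces need not be smooth, polyhedral or semialgebraic. Theorem 1 also admits weakly convex and weakly concave pieces, as well as additional piecewise smooth terms. For max-min functions whose pieces have Lipschitz gradients, and for the clustering function of [1], the resulting bound is polynomial in both the dimension and the number of pieces.

The proof has two parts. First, we construct a finite stencil which cannot be divided into $m$ sets in convex position. If $f$ is nearly affine on a copy of this stencil, then its slope there is close to a Clarke subgradient, whichever pieces produced the values. Second, we show that such a copy can be found for any Lipschitz function, by repeatedly increasing the slope of a chord.

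The principle that an almost maximal slope forces almost affine behaviour comes from differentiability theory [17, 18]; its quantitative form is due to Bates, Johnson, Lindenstrauss, Preiss and Schechtman [19]. Multiscale sets without large subsets in convex position are familiar in discrete geometry; see [20]. The descent scheme follows [1, 2, 5], and its analysis follows [6, 14].

Section 2 contains definitions and Section 3 contains examples. The stencils are constructed in Section 4 and are used in Section 5 to compute discrete gradients. Descent directions are treated in Section 6. The method and its complexity are given in Section 7, and a lower bound in Section 8. Section 9 lists the limitations of the results.

## 2 Preliminaries

Throughout, $n\ge2$, the norm is Euclidean and $B(x,r)$ is a closed ball. Function values are exact, and only function evaluations are counted.

### 2.1 The Clarke and Goldstein subdifferentials

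We write $\partial f$ for the Clarke subdifferential of a locally Lipschitz function. It is locally bounded and upper semicontinuous, and its values are nonempty, compact and convex. We also use the mean value theorem and the rules $\partial(-f)=-\partial f$ and $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$; see [21].

The Goldstein subdifferential is

$$\partial_\delta f(x)=\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial f(y).$$

A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

### 2.2 Piecewise convex functions

Let $H\ge0$. A function $\psi:\mathbb R^n\to\mathbb R$ is *$H$-convex* if $\psi+\frac H2\|\cdot\|^2$ is convex. In this case

$$\psi(x')\ge\psi(x)+\langle\nu,x'-x\rangle-\tfrac H2\|x'-x\|^2\qquad\text{for all }\nu\in\partial\psi(x). \tag{2}$$

It is *$H$-concave* if $-\psi$ is $H$-convex.

A continuous function $\psi$ is a *continuous selection* of the pieces $\psi_1,\dots,\psi_m$ if at each point it equals one of them. A piece is *active* at $x$ if its value there is $\psi(x)$. A continuous selection of locally Lipschitz pieces is locally Lipschitz. If the pieces are continuously differentiable, then $\partial\psi(x)$ lies in the convex hull of the gradients of the pieces active at $x$ [22, Chapter 4].

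**Definition 1** *The class $\mathcal P(m,K,H)$ consists of the functions*

$$f=\psi+\varphi_1+\dots+\varphi_M \tag{3}$$

*with the following properties:*

1. *$\psi$ is a continuous selection of at most $m$ functions, each of which is $H$-convex or $H$-concave;*
2. *each $\varphi_i$ is a continuous selection of $q_i\ge2$ functions with $H$-Lipschitz gradients, and $\sum_i q_i(q_i-1)/2\le K$.*

We allow $M=0$. Thus $\mathcal P(m,0,0)$ is the class of continuous selections of at most $m$ convex or concave functions.

An active piece need not share any subgradient with the selection. However, at least one active piece always does.

**Proposition 1** *Let $\psi$ be a continuous selection of locally Lipschitz functions $\psi_1,\dots,\psi_m$. For every $x$ there is an index $j$ such that $\psi_j(x)=\psi(x)$ and $\partial\psi_j(x)\cap\partial\psi(x)\ne\emptyset$.*

**Proof:** The closed sets $\{\psi=\psi_j\}$ cover $\mathbb R^n$ and have nowhere dense boundaries. Hence the union of their interiors is dense. So for some $j$ there is a sequence $x^k\to x$ in the interior of $\{\psi=\psi_j\}$. Continuity gives $\psi_j(x)=\psi(x)$. Choose $\nu^k\in\partial\psi(x^k)=\partial\psi_j(x^k)$. This sequence is bounded, and any of its accumulation points belongs to both $\partial\psi(x)$ and $\partial\psi_j(x)$. $\triangle$

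## 3 Examples of piecewise convex problems

Let $\psi_1,\dots,\psi_m$ be convex. Every function formed from them by maxima and minima belongs to $\mathcal P(m,0,0)$. Examples are the distance to a union of $m$ convex sets and the $k$-th smallest of $m$ convex losses, which is the value-at-risk over $m$ equally likely scenarios. A convex function counts as one piece, however complicated its own nonsmoothness is. For instance, it may be the optimal value of a semidefinite program.

A max-min combination of $q$ functions with $H$-Lipschitz gradients belongs to $\mathcal P(1,q(q-1)/2,H)$.

The clustering function for data $c^1,\dots,c^M$ and centers $x=(x^1,\dots,x^q)$, $q\ge2$, is

$$f(x)=\frac1M\sum_{i=1}^M\min_{1\le s\le q}\|x^s-c^i\|^2. \tag{4}$$

It belongs to $\mathcal P(1,Mq(q-1)/2,2)$, and it stays in this class if any finite convex penalty is added. The square root of (4) is $1$-Lipschitz. Hence (4) has Lipschitz constant $2(\sqrt{f(x)}+\delta)$ on $B(x,\delta)$.

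## 4 Approximation of subgradients

This section constructs finite sets on which almost affine function values determine a subgradient approximately.

### 4.1 Stencils

**Definition 2** *Let $\rho\in(0,1]$. A finite set $Y\subset B(0,1)$ is an $(m,\rho)$-stencil if every partition of $Y$ into at most $m$ parts has a part $Y'$ and a point $y\in Y'$ such that $B(y,\rho)\subset\operatorname{co}Y'$.*

The origin and the $2n$ signed coordinate vectors form a $(1,n^{-1/2})$-stencil. For larger $m$ we use several scales.

**Proposition 2** *Let $m\ge2$ and $D=\lfloor\log_{8/7}m\rfloor+1$. There is an explicit $(m,\rho)$-stencil $Y$ with*

$$|Y|\le(17n^2)^D,\qquad\rho=(17\sqrt n)^{-D}.$$

**Proof:** By [23], there is an explicit list of at most $8n^2$ vectors in $\{-1,1\}^n$ such that a uniformly chosen entry has unbiased, four-wise independent coordinates. For $n\le4$ one can take all sign vectors. Appending the negatives of all entries gives a symmetric list $\xi^1,\dots,\xi^R$ with the same property and $R\le16n^2$.

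Let $u$ be a unit vector and let $X=\langle u,\xi^i\rangle$, with $i$ uniform. Then $X$ is symmetric, $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives

$$\mathbb P\big(X\ge\tfrac14\big)\ge\frac12\cdot\frac{(15/16)^2}{3}=\frac{75}{512}>\frac17 .$$

Put $e^0=0$ and $e^i=\xi^i/\sqrt n$. On the alphabet $I=\{0,\dots,R\}$ define the probability weights $\pi(0)=1/8$ and $\pi(i)=7/(8R)$ for $i\ge1$. The letters with $\langle u,\xi^i\rangle\ge1/4$ have total weight greater than $1/8$. Consequently, every $T\subset I$ with $\pi(T)>7/8$ satisfies

$$0\in T,\qquad\max_{i\in T}\langle u,e^i\rangle\ge\frac1{4\sqrt n}\quad\text{for every unit vector }u. \tag{5}$$

Let $\kappa=(17\sqrt n)^{-1}$. For a word $s\in I^D$ put

$$y(s)=\frac12\sum_{j=1}^D\kappa^{j-1}e^{s_j},$$

and let $Y$ be the set of these points. Then $Y\subset B(0,1)$ and $|Y|\le(17n^2)^D$.

A partition of $Y$ into at most $m$ parts induces a partition of $I^D$. Let $Y'$ be a part whose set of words $Q$ has product weight at least $1/m$. For a word $t$ of length less than $D$, let $T(t)$ be the set of letters $i$ such that $ti$ is a prefix of a word in $Q$.

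Suppose that $\pi(T(t))\le7/8$ for every $t$. By induction on $j$, the prefixes of length $j$ of the words in $Q$ then have total weight at most $(7/8)^j$. For $j=D$ this contradicts $(7/8)^D<1/m$. Hence there is a word $t$, of length $j-1$ say, for which $T=T(t)$ satisfies (5).

For each $i\in T$ choose a word in $Q$ beginning with $ti$, and let $y^i\in Y'$ be its point. Then

$$y^i-y^0=\tfrac12\kappa^{j-1}(e^i+b^i),\qquad\|b^i\|\le\frac{2\kappa}{1-\kappa}\le\frac1{8\sqrt n}.$$

By (5), every unit vector $u$ satisfies

$$\max_{i\in T}\langle u,y^i-y^0\rangle\ge\frac{\kappa^{j-1}}{16\sqrt n}\ge\kappa^D .$$

Comparison of support functions gives $B(y^0,\kappa^D)\subset\operatorname{co}Y'$. $\triangle$

**Proposition 3** *Let $\psi\in\mathcal P(m,0,H)$ and let $Y$ be an $(m,\rho)$-stencil. Suppose that $c,v\in\mathbb R^n$, $\beta\in\mathbb R$ and $r,\eta>0$ satisfy*

$$|\psi(c+ry)-\beta-r\langle v,y\rangle|\le\eta r\qquad\text{for all }y\in Y. \tag{6}$$

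*Then, for some $y\in Y$,*

$$\operatorname{dist}\big(v,\partial\psi(c+ry)\big)\le\frac{2\eta+2Hr}{\rho}.$$

**Proof:** Assign to each $y\in Y$ an index supplied by Proposition 1 at $c+ry$. This partitions $Y$ into at most $m$ parts. Take $Y'$ and $y$ as in Definition 2, and let $j$ be the index of $Y'$. Choose

$$\nu\in\partial\psi_j(c+ry)\cap\partial\psi(c+ry).$$

Let $s=1$ if $\psi_j$ is $H$-convex, and $s=-1$ otherwise. The functions $\psi$ and $\psi_j$ agree on $c+rY'$. For $y'\in Y'$, inequalities (2) and (6) therefore give

$$\begin{aligned}
sr\langle\nu,y'-y\rangle&\le s\big(\psi(c+ry')-\psi(c+ry)\big)+2Hr^2\\
&\le sr\langle v,y'-y\rangle+2\eta r+2Hr^2 .
\end{aligned}$$

Thus $s\langle\nu-v,y'-y\rangle\le2\eta+2Hr$ on $Y'$. This inequality is affine in $y'$, so it holds on $\operatorname{co}Y'\supset B(y,\rho)$. Maximizing over that ball yields $\rho\|\nu-v\|\le2\eta+2Hr$. $\triangle$

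### 4.2 Piecewise smooth terms

The terms $\varphi_i$ in (3) could be absorbed into $\psi$, but the number of pieces could then be exponential in $M$. Instead we use many small copies of $Y$. On one of them, all the $\varphi_i$ will be nearly affine.

**Proposition 4** *Let $K\ge1$ and $\tau=(32K\sqrt n)^{-1}$. There is a set $Z\subset B(0,1/2)$ with*

$$|Z|\le(n+1)K\log_2(3/\tau)+1$$

*such that, for any family of at most $K$ affine hyperplanes, some point of $Z$ is at distance greater than $2\tau$ from all of them.*

**Proof:** Write a hyperplane as $\{\langle u,\cdot\rangle=b\}$ with $\|u\|=1$. Hyperplanes with $|b|>1$ are at distance greater than $1/2$ from $B(0,1/2)$ and may be ignored. Choose $\tau$-nets of the unit sphere and of $[-1,1]$, of sizes at most $(3/\tau)^n$ and $3/\tau$. They define at most $(3/\tau)^{(n+1)K}$ ordered families of $K$ net hyperplanes.

If $z$ is uniform in $B(0,1/2)$, the density of $\langle u,z\rangle$ is at most $2\sqrt n$. The probability that $z$ is within $4\tau$ of a given hyperplane is therefore at most $16\tau\sqrt n=1/(2K)$. So, with probability at least $1/2$, the point $z$ is at distance greater than $4\tau$ from every member of a given family.

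Take $\lfloor(n+1)K\log_2(3/\tau)\rfloor+1$ independent points. By the union bound, with positive probability every family of net hyperplanes is avoided in this way by one of them. Replacing $(u,b)$ by its net approximation changes $\langle u,z\rangle-b$ by at most $3\tau/2$. This proves the assertion. $\triangle$

For $K=0$ put $Z=\{0\}$ and $\tau=1$. Let $Y$ be the coordinate stencil if $m=1$, and the stencil of Proposition 2 otherwise. For the rest of the paper fix

$$W=Z+\tau Y\subset B(0,1),\qquad\sigma=\tau\rho,\qquad A=\frac{|W|}{\sigma^2}.$$

Then $A\le A_1A_2$, where

$$A_1=\begin{cases}n(2n+1),&m=1,\\(17n)^{3D},&m\ge2,\end{cases}
\qquad
A_2=\begin{cases}1,&K=0,\\O\big(n^2K^3\log(nK)\big),&K\ge1.\end{cases} \tag{7}$$

**Remark 1** The set $W$ depends only on $n,m,K$. It is explicit when $K=0$. For $K\ge1$, probability is used only to prove that $Z$ exists. One set $Z$ serves all objective functions, and it can be found by an exhaustive search that involves no function evaluations.

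**Proposition 5** *Let $f\in\mathcal P(m,K,H)$. Suppose that $c,v\in\mathbb R^n$, $\beta\in\mathbb R$ and $r,\eta>0$ satisfy*

$$|f(c+ry)-\beta-r\langle v,y\rangle|\le\eta r\qquad\text{for all }y\in W. \tag{8}$$

*Then there is a point $\bar x\in c+rW$ with*

$$\operatorname{dist}\big(v,\partial f(\bar x)\big)\le\frac{2\eta+6(K+1)Hr}{\sigma}.$$

**Proof:** For $K=0$ this follows from Proposition 3. Let $K\ge1$ and $\varphi=\sum_i\varphi_i$.

For each pair of pieces of the same $\varphi_i$, let $\ell$ be the linearization at $c$ of their difference. If $\nabla\ell\ne0$, then $\{y:\ell(c+ry)=0\}$ is a hyperplane. There are at most $K$ such hyperplanes. Choose $z\in Z$ at distance greater than $2\tau$ from all of them, and put

$$B'=B(c+rz,\tau r)\subset B(c,r).$$

Suppose that two pieces of $\varphi_i$ agree at $x\in B'$. Taylor's formula gives $|\ell(x)|\le Hr^2$. If $\nabla\ell\ne0$, then $x$ is at distance greater than $\tau r$ from $\{\ell=0\}$. In either case $\|\nabla\ell\|\le Hr/\tau$.

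Consider the pieces of $\varphi_i$ which are active somewhere in $B'$. Join two of them if they are active at a common point of $B'$. The resulting graph is connected, because their closed sets of activity cover the connected set $B'$. Hence their gradients at $c$ lie within $(q_i-1)Hr/\tau$ of one vector $a^i$. Their gradients at points of $B'$ then lie within $q_iHr/\tau$ of $a^i$.

Put $a=\sum_ia^i$ and $\mu=2KHr/\tau$. Since $\sum_iq_i\le2K$,

$$\partial\varphi(x)\subset B(a,\mu)\qquad\text{for all }x\in B'. \tag{9}$$

In particular, $\varphi-\langle a,\cdot\rangle$ is $\mu$-Lipschitz on $B'$. By (8), the function $\psi=f-\varphi$ therefore satisfies (6) with center $c+rz$, radius $\tau r$, vector $v-a$, tolerance $\eta/\tau+\mu$ and a suitable constant term. Proposition 3 gives a point $\bar x\in c+r(z+\tau Y)$ such that

$$\operatorname{dist}\big(v-a,\partial\psi(\bar x)\big)\le\frac{2\eta/\tau+2\mu+2H\tau r}{\rho}.$$

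By (9) and the sum rule, $\partial\psi(\bar x)\subset\partial f(\bar x)-B(a,\mu)$. Since $\rho,\tau\le1$, it follows that

$$\operatorname{dist}\big(v,\partial f(\bar x)\big)\le\frac{2\eta+3\mu\tau+2Hr}{\sigma}=\frac{2\eta+(6K+2)Hr}{\sigma}.\qquad\triangle$$

## 5 Computation of discrete gradients

We first explain why the discrete gradient of [1, Definition 1] has to be changed. Let $f(x)=|x_1+x_2|$. Take the point $(\lambda/2,0)$, the direction $(-1,0)$, the step $\lambda$, and the difference parameter $z(\lambda)<\lambda/4$. That definition gives the vector $(0,-1)$. Every subgradient of $f$ lies on the segment joining $(-1,-1)$ and $(1,1)$. The error is thus at least $1/\sqrt2$ for every $\lambda$, and Assumption 1 of [1] fails at the origin.

The algorithm below moves and shrinks the stencil until (8) holds. Its data are a point $x$, a unit vector $g$, a step $\lambda>0$, a Lipschitz constant $L$ of $f$ on $B(x,2\lambda)$, and an accuracy $\varepsilon\in(0,L]$. Put

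$$\Lambda=\frac{2L^2}{\varepsilon},\qquad\eta=\frac{\varepsilon\sigma}4,\qquad\theta=\frac{\eta}{2\Lambda},\qquad\gamma=\Lambda\theta^2 .$$

Note that $\Lambda\ge2L$ and $\theta\le1/16$. Define a tilted function and its slope along an ordered chord by

$$F(z)=f(z)+\Lambda\langle g,z\rangle,\qquad S(p,p')=\frac{F(p')-F(p)}{\|p'-p\|}.$$

All choices in the algorithms are made by fixed rules.

**Algorithm 1** Computation of an adaptive discrete gradient.

*Step 1.* Set $p=x$ and $p'=x+\lambda g$.

*Step 2.* While $12(K+1)H\|p'-p\|>\varepsilon\sigma$, bisect the chord $(p,p')$ and keep a half with the larger slope, preserving its orientation.

*Step 3.* Set $c=(p+p')/2$, $h=\|p'-p\|/2$, $r=\theta h$ and $S=S(p,p')$. Evaluate $f$ on $c+rW$.

*Step 4.* If one of the chords $(p,z)$ or $(z,p')$, with $z\in c+rW$, has slope greater than $S+\gamma$, replace $(p,p')$ by that chord and return to Step 3.

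*Step 5.* Set $d=(p'-p)/(2h)$ and return $\Gamma(x,g,\lambda,\varepsilon)=Sd-\Lambda g$.

The next proposition uses only Lipschitz continuity.

**Proposition 6** *Let $f$ be $L$-Lipschitz on $B(x,2\lambda)$. Algorithm 1 evaluates $f$ only in the interior of this ball, and performs Step 3 at most $1+256L^3/(\varepsilon^3\sigma^2)$ times. Its output $v$ satisfies (8) for the final $c$ and $r$ and some $\beta$. Moreover,*

$$\langle v,g\rangle\ge\frac{f(x+\lambda g)-f(x)}{\lambda}-\frac{\|v\|^2}{2\Lambda}. \tag{10}$$

**Proof:** The points of $c+rW$ lie within $\theta h$ of the midpoint of the current chord. Each replacement in Step 4 therefore multiplies the length of the chord by at most $(1+\theta)/2\le17/32$. It follows that every evaluated point lies within

$$\frac{\theta\lambda}{2}\sum_{k\ge0}\Big(\frac{17}{32}\Big)^k\le\frac\lambda{15}$$

of the segment $[x,x+\lambda g]$. This proves the first assertion.

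All slopes encountered are consequently at most $\Lambda+L$. The initial slope is $\Lambda+s_0$, where

$$s_0=\frac{f(x+\lambda g)-f(x)}\lambda\ge-L .$$

Step 2 does not decrease the slope, and each replacement in Step 4 increases it by more than $\gamma$. The number of replacements is thus at most $2L/\gamma=256L^3/(\varepsilon^3\sigma^2)$. At termination,

$$0<\Lambda+s_0\le S\le\tfrac32\Lambda. \tag{11}$$

Consider the final chord, and let $z=c+\theta hy$ with $y\in W$. The inequality $\sqrt{1+t}\le1+t/2$ gives

$$\|z-p\|\le h\big(1+\theta\langle d,y\rangle+\tfrac12\theta^2\big),\qquad
\|p'-z\|\le h\big(1-\theta\langle d,y\rangle+\tfrac12\theta^2\big).$$

Both lengths are also at most $(1+\theta)h$. Since Step 4 made no replacement,

$$F(p')-(S+\gamma)\|p'-z\|\le F(z)\le F(p)+(S+\gamma)\|z-p\|.$$

Put $\bar F=F(p)+Sh=F(p')-Sh$. The last two displays and (11) yield

$$|F(z)-\bar F-rS\langle d,y\rangle|\le h\big(\tfrac12S\theta^2+(1+\theta)\gamma\big)\le2\Lambda\theta^2h=\eta r .$$

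This is (8) with $v=Sd-\Lambda g$ and $\beta=\bar F-\Lambda\langle g,c\rangle$.

Finally, $\|v+\Lambda g\|=S\ge\Lambda+s_0>0$. Squaring gives $\|v\|^2+2\Lambda\langle v,g\rangle\ge2\Lambda s_0$, which is (10). $\triangle$

**Corollary 1** *Let $f\in\mathcal P(m,K,H)$ be $L$-Lipschitz on $B(x,2\lambda)$, and let $\varepsilon\in(0,L]$. Then $v=\Gamma(x,g,\lambda,\varepsilon)$ satisfies*

$$\operatorname{dist}\big(v,\partial f(\bar x)\big)\le\varepsilon\quad\text{for some }\bar x\text{ with }\|\bar x-x\|<2\lambda, \tag{12}$$

$$f(x+\lambda g)-f(x)\le\lambda\big(\langle v,g\rangle+\varepsilon\big). \tag{13}$$

*The number of evaluations used to compute $v$ is*

$$O\big(A(L/\varepsilon)^3+\log(2+H\lambda/\varepsilon)\big),$$

*with an absolute implied constant.*

**Proof:** Step 2 ensures that $6(K+1)Hr\le\varepsilon\sigma/2$, and $2\eta=\varepsilon\sigma/2$ by definition. Hence (12) follows from Propositions 5 and 6. In particular $\|v\|\le L+\varepsilon\le2L$, so $\|v\|^2/(2\Lambda)\le\varepsilon$. Now (10) gives (13).

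Each execution of Step 3 uses $|W|$ evaluations, for a total of $O(A(L/\varepsilon)^3)$. Steps 1 and 2 use at most

$$3+\log_2\frac{12(K+1)}{\sigma}+\log_2\Big(1+\frac{H\lambda}{\varepsilon}\Big)$$

evaluations. Since $K+1\le1/\sigma$, the first two terms are $O(A)$. $\triangle$

**Remark 2** Property (12) takes the place of the approximation assumption in [1]. Property (13) takes the place of the mean value identity satisfied by the original discrete gradient. Only this one-sided form is needed for descent.

## 6 Computation of descent directions

Let $x\in\mathbb R^n$, $\delta>0$ and $\varepsilon\in(0,L]$ be given, and put $\lambda=\delta/2$.

**Algorithm 2** Computation of a descent direction.

*Step 1.* Let $g^1$ be the first coordinate vector. Compute $v^1=\Gamma(x,g^1,\lambda,\varepsilon/4)$ and set $k=1$.

*Step 2.* Find the point $w^k$ of least norm in $\operatorname{co}\{v^1,\dots,v^k\}$. If $\|w^k\|\le3\varepsilon/4$, stop and report stationarity.

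*Step 3.* Set $g^{k+1}=-w^k/\|w^k\|$. If

$$f(x+\lambda g^{k+1})-f(x)\le-\tfrac16\lambda\|w^k\|, \tag{14}$$

stop and return $g^{k+1}$.

*Step 4.* Compute $v^{k+1}=\Gamma(x,g^{k+1},\lambda,\varepsilon/4)$, increase $k$ by one and return to Step 2.

**Proposition 7** *Let $f\in\mathcal P(m,K,H)$ be $L$-Lipschitz on $B(x,\delta)$. Algorithm 2 stops after computing at most $46L^2/\varepsilon^2$ discrete gradients. If it reports stationarity, then $x$ is $(\delta,\varepsilon)$-stationary. Otherwise the returned direction $g$ satisfies*

$$f(x+\tfrac\delta2g)\le f(x)-\frac{\delta\varepsilon}{16}.$$

**Proof:** By (12), every $v^j$ lies within $\varepsilon/4$ of the convex set $\partial_\delta f(x)$. The same is then true of $w^k$. A stop in Step 2 therefore implies $(\delta,\varepsilon)$-stationarity. A stop in Step 3 gives the stated decrease, because $\|w^k\|>3\varepsilon/4$.

Suppose that neither stop occurs at iteration $k$. By (13) and the failure of (14),

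$$\langle v^{k+1},g^{k+1}\rangle>-\tfrac16\|w^k\|-\tfrac14\varepsilon>-\tfrac12\|w^k\|.$$

Equivalently, $\langle v^{k+1},w^k\rangle<\frac12\|w^k\|^2$. All the vectors $v^j$ and $w^j$ have norm at most $5L/4$. Hence, for $t\in[0,1]$,

$$\|w^{k+1}\|^2\le\|w^k+t(v^{k+1}-w^k)\|^2\le(1-t)\|w^k\|^2+\tfrac{25}4L^2t^2 .$$

Put $a_k=\|w^k\|^2/(25L^2)\le1/16$ and take $t=2a_k$. We obtain $a_{k+1}\le a_k(1-a_k)$, and hence $a_k\le1/k$ by induction. The test in Step 2 thus succeeds no later than

$$k=\Big\lceil\frac{400L^2}{9\varepsilon^2}\Big\rceil\le\frac{46L^2}{\varepsilon^2}.\qquad\triangle$$

## 7 The adaptive discrete gradient method

The method receives a starting point $x^0$, tolerances $\delta$ and $\varepsilon$, and the bounds $m,K,H,L$. It is not given the representation (3).

**Algorithm 3** Adaptive discrete gradient method.

*Step 1.* Set $x=x^0$.

*Step 2.* Run Algorithm 2 at $x$. If it reports stationarity, stop and return $x$.

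*Step 3.* Replace $x$ by $x+\frac\delta2g$, where $g$ is the returned direction, and go to Step 2.

**Theorem 1** *Let $f\in\mathcal P(m,K,H)$, $\delta>0$ and $0<\varepsilon\le L$. Assume that $f(x^0)-\inf f\le\Delta<\infty$, and that $f$ is $L$-Lipschitz on $B(x,\delta)$ whenever $f(x)\le f(x^0)$. Then Algorithm 3 returns a $(\delta,\varepsilon)$-stationary point after at most*

$$C\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\Big(\frac L\varepsilon\Big)^2
\left[A\Big(\frac L\varepsilon\Big)^3+\log\Big(2+\frac{H\delta}\varepsilon\Big)\right] \tag{15}$$

*evaluations of $f$. Here $C$ is an absolute constant, and $A\le A_1A_2$ with $A_1,A_2$ as in (7). In particular:*

1. *if $K=0$, then $A\le n^{O(\log2m)}$;*
2. *if $m=1$ and $K\ge1$, then $A=O\big(n^4K^3\log(nK)\big)$.*

**Proof:** By induction and Proposition 7, all iterates satisfy $f(x)\le f(x^0)$, and each execution of Step 3 decreases $f$ by at least $\delta\varepsilon/16$. Algorithm 2 is therefore called at most $1+16\Delta/(\delta\varepsilon)$ times. Its last call certifies $(\delta,\varepsilon)$-stationarity.

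Each call computes at most $46L^2/\varepsilon^2$ discrete gradients and performs at most that many tests (14). Corollary 1, with accuracy $\varepsilon/4$ and step $\delta/2$, now gives (15). The two special cases follow from (7). $\triangle$

**Corollary 2** *Let the assumptions of Theorem 1 hold for $\delta=\delta_0$. Take sequences $\delta_k\in(0,\delta_0]$ and $\varepsilon_k\in(0,L]$ tending to zero. Let $x^{k+1}$ be the output of Algorithm 3 started at $x^k$ with tolerances $\delta_k,\varepsilon_k$. Then $0\in\partial f(x^*)$ at every accumulation point $x^*$ of $\{x^k\}$.*

**Proof:** The values $f(x^k)$ do not increase, so Theorem 1 applies at every stage. Fix $\zeta>0$ and consider indices $k$ along which $x^{k+1}\to x^*$. Upper semicontinuity and convexity give

$$\partial_{\delta_k}f(x^{k+1})\subset\partial f(x^*)+B(0,\zeta)$$

for all large such $k$. Thus $\operatorname{dist}(0,\partial f(x^*))\le\varepsilon_k+\zeta$. Let $k\to\infty$ and then $\zeta\to0$. $\triangle$

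**Remark 3** The first case of Theorem 1 covers max-min combinations and quantiles of arbitrary Lipschitz convex functions. Its dependence on $n$ is polynomial for fixed $m$, and is $\exp(O(\log^2n))$ when $m$ is polynomial in $n$. The second case covers the remaining examples of Section 3. For the clustering function it is polynomial in the dimension, the number of clusters and the number of data points.

## 8 A lower bound

In high dimension, the cost must grow at least linearly with $m$. The proof is a resisting oracle argument of the kind used for Lipschitz functions in [9, 10], with a count of the convex pieces.

**Proposition 8** *Let $0<\delta\le1/2$ and $0<\varepsilon<1$. Suppose that a deterministic method, using at most $T$ function values, finds a $(\delta,\varepsilon)$-stationary point of every $f$ which is a minimum of at most $m$ convex $2$-Lipschitz functions and satisfies $f(x^0)-\inf f\le1$. Then*

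$$T\ge\min\{m,e^{n/8}\}-2 .$$

**Proof:** Suppose that $T$ is smaller, and run the method on the zero function. Let $z^1,\dots,z^N$ be the distinct points among the starting point, the queries and the output. Then $N\le T+2<\min\{m,e^{n/8}\}$.

For a uniformly distributed unit vector $u$ and a fixed $d\ne0$, the standard bound for spherical caps gives

$$\mathbb P\big(|\langle u,d\rangle|>\|d\|/\sqrt2\big)\le2e^{-n/4}.$$

Since $N^2e^{-n/4}<1$, there is a unit vector $u$ such that

$$|\langle u,z^j-z^i\rangle|\le\|P(z^j-z^i)\|\qquad\text{for all }i,j,$$

where $P$ is the orthogonal projection onto $u^\perp$. Define

$$f(x)=\min_{1\le i\le N}\max\big\{-1,\ \langle u,x-z^i\rangle+\|P(x-z^i)\|\big\}.$$

This is a minimum of $N$ convex $\sqrt2$-Lipschitz functions. It is bounded below by $-1$ and vanishes at every $z^j$. The method therefore makes the same queries on $f$ as on the zero function, and returns the same point $z^j$.

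On a neighborhood of $B(z^j,\delta)$ we have $f>-1$, so there $f(x+tu)=f(x)+t$ for small $|t|$. Hence $\langle v,u\rangle=1$ for every $v\in\partial_\delta f(z^j)$. The output is not $(\delta,\varepsilon)$-stationary, which is a contradiction. $\triangle$

## 9 Conclusions

Exact function values suffice to run a deterministic bundle-type method on Lipschitz continuous selections of $m$ convex or concave functions, at a cost whose dependence on dimension and number of pieces is $n^{O(\log2m)}$. For a convex function plus a sum of continuous selections of functions with Lipschitz gradients, the cost is polynomial. Neither Clarke regularity nor an approximation assumption on the discrete gradients is needed.

These are results on evaluation complexity, and no claim of practical efficiency is made. The exponents are large, the final chord in Algorithm 1 can be exponentially short in the number of replacements, and bounds on $m,K,H,L$ must be supplied. General differences of two nonsmooth convex functions are not covered. A gap also remains between Theorem 1 and Proposition 8. A bound polynomial jointly in $n$ and $m$ would follow from the same proofs if there were $(m,\rho)$-stencils with $|Y|$ and $1/\rho$ polynomial in $n$ and $m$. We do not know whether such stencils exist.
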